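# A Compression View of Flow Merging: Wasserstein Interpolation Can Need Almost One Critic per Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow merging combines $n$ generative models by minimizing a weighted sum of divergences to them, possibly together with a reward. De Santi et al. (2026) showed that for their union operator one model, and hence one critic, can replace all $n$ priors. They conjectured similar reductions for other divergences. We study an approximate form of this conjecture: the objective must be preserved uniformly, up to an additive constant, by $k$ arbitrary models of bounded total weight.

For priors with densities and any bounded $f$-divergence, $k$ depends only on the accuracy $\varepsilon$. For total variation, $\lceil1/\varepsilon\rceil$ models suffice. The conjecture fails for $W_p^p$ on the unit ball, for every $p\ge1$. For each $\delta\in(0,1)$ and infinitely many $n$, there are $n$ priors in dimension at most $\log n$ that require $n^{1-\delta}$ models at accuracy $(\log n)^{-90/\delta}$. In fixed dimension $d\ge17$ with $p\ge2$, the worst-case number of models is $\varepsilon^{-d/2+O(1)}$. An unrestricted summary of the objective takes $\varepsilon^{-d+O(1)}$ bits in the worst case, although one prior takes at most $\varepsilon^{-d/2-3}$. The lower bounds come from embedding a two-level table lookup in a single transport problem.

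## 1 Introduction

One purpose of merging generative models is to discard the originals. De Santi et al. (2026) formulate merging as maximizing a reward minus a sum of divergences to pre-trained priors. Different divergences give intersection, union and interpolation operators. Their algorithm, Reward-Guided Flow Merging (RFM), uses learned critics for union and interpolation, apparently one per prior.

Their Proposition 1 removes this cost for the union: the objective equals a single divergence to the mixture of the priors, plus a constant. The mixture is a new model, and it can stand in for the whole collection under every later reward. They conjecture that other divergences admit similar reductions, without fixing a precise statement. This suggests the following question:

> *How many models does it take to stand in for $n$ priors in every future merging task?*

**Our approach.** We allow approximate replacements and let them be arbitrary distributions (Sec. 3). This freedom is useful for $f$-divergences, where the priors can be cut up and reassembled point by point (Sec. 4). It also makes lower bounds harder, because showing that no small subcollection works is not enough. We instead show that a Wasserstein objective can hold far more information than a few models can. Each prior stores a large table, and one test distribution reads a separately chosen entry from every table (Sec. 5). A counting argument then gives the lower bounds (Sec. 6).

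**Our contributions.**

- A construction of $k$ models that approximates the objective for all bounded $f$-divergences at once. For priors with densities, its error is independent of $n$ and of the dimension (Theorem 4.1).
- A worst-case lower bound of $n^{1-\delta}$ models for Wasserstein interpolation, at accuracy inverse-polylogarithmic in $n$ (Theorem 6.1). At that accuracy, the known dependence of barycenter coresets on support size is nearly optimal, even if coresets may contain new measures.
- The worst-case exponents for models and for bits in fixed dimension $d\ge17$, determined up to absolute additive constants when $p\ge2$ (Theorem 6.2).
- An extension of Theorem 6.1 to methods that only need to return a near-optimal merge for every Lipschitz reward (Corollary 6.3).

All results are information-theoretic. The hard priors have descriptions of size exponential in the dimension.

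## 2 Background and Notation

We identify a flow model with the law of its output. We write $\langle f,\rho\rangle=\int f\,d\rho$ and $\operatorname{osc}_{\mathcal T}G=\sup_{\mathcal T}G-\inf_{\mathcal T}G$.

**Reward-guided merging.** Given priors $\mu_1,\dots,\mu_n$, positive weights $\alpha_i$ summing to one, and a divergence $\mathcal D$, the *objective* is
$$F(\rho)=\sum_{i=1}^n\alpha_i\,\mathcal D(\rho\,\|\,\mu_i).$$
A *merge* for the reward $f$ maximizes $\langle f,\rho\rangle-F(\rho)$. A law is *$\eta$-optimal* if it comes within $\eta$ of this maximum.

**Bounded $f$-divergences.** For densities on $\mathbb R^d$, every bounded $f$-divergence can be written as
$$\mathcal D(\rho\|\mu)=\int_0^\infty\Big[\min(1,s)-\int\min(\rho,s\mu)\,dx\Big]\mathfrak m(ds),\qquad \int\min(1,s)\,\mathfrak m(ds)<\infty. \tag{1}$$
Here the measure $\mathfrak m$ is the second derivative of the convex generator (Liese and Vajda, 2006). Total variation has $\mathfrak m=\delta_1$. Jensen–Shannon has $\mathfrak m(ds)=ds/(2s(1+s))$.

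**Wasserstein interpolation.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Let $\mathcal P(\Theta)$ be the probability measures on $\Theta\subseteq\mathbb B$. Fix $p\ge1$ and put $\mathsf W=W_p^p$ and $L=p2^{p-1}$. The cost $|x-y|^p$ is at most $2^p$ on $\mathbb B$, and it is $L$-Lipschitz in each variable.

For $\rho\in\mathcal P(\Theta)$ with $\Theta$ closed, Kantorovich duality (Villani, 2009) gives
$$\mathsf W(\rho,\nu)=\max_{\varphi}\big\{\langle\varphi,\rho\rangle+\langle\varphi^c,\nu\rangle\big\},\qquad \varphi^c(y)=\min_{x\in\Theta}\{|x-y|^p-\varphi(x)\}. \tag{2}$$
The maximum may be taken over $L$-Lipschitz functions $\varphi:\Theta\to[0,2^p]$. A maximizer is a *critic*. Whenever $\mathcal D=\mathsf W$, all laws are supported on $\mathbb B$.

## 3 Prior Compression via Surrogate Objectives

Fix a weight budget $\Lambda\ge1$ and a set $\mathcal T$ of test laws. Unless stated otherwise, $\mathcal T$ contains all laws under consideration.

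**Definition 3.1.** A *$k$-surrogate* is a function
$$\widetilde F=\sum_{j=1}^k\beta_j\,\mathcal D(\cdot\,\|\,\nu_j),\qquad \sum_j|\beta_j|\le\Lambda,$$
where the laws $\nu_j$ are arbitrary and the real weights may have either sign. It is *convex* if the weights are nonnegative and sum to one. Its *error* for $F$ is $\operatorname{osc}_{\mathcal T}(F-\widetilde F)$.

A *$b$-bit summary* with error $\varepsilon$ for a class of objectives encodes each member $F$ by a string in $\{0,1\}^b$. A fixed decoder turns the string into a function $\widetilde F$, of any form, with $\operatorname{osc}_{\mathcal T}(F-\widetilde F)\le\varepsilon$.

In these terms, the union objective has a 1-surrogate with error zero.

If $\widetilde F$ has error $\varepsilon$, then for every reward its merges are $\varepsilon$-optimal for $F$. The following converse, proved in Appendix A, shows that good merges for all rewards also force a small error.

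**Lemma 3.2 (Merges determine the objective).** Let $F,F'$ be Wasserstein objectives and $\eta\in(0,1]$. Suppose that for every $L$-Lipschitz reward some law is $\eta$-optimal for both. Then $\operatorname{osc}(F-F')\le4(L+1)\sqrt\eta$.

## 4 Algorithm: Quantile Slicing

Suppose the priors have densities on $\mathbb R^d$. We build $k$ new densities in three steps.

1. **Sort.** For each $x$, let $Q_x$ be the quantile function of the random number that equals $\mu_i(x)$ with probability $\alpha_i$.
2. **Slice.** For $j=0,\dots,k-1$, set $r_j(x)=k\int_{j/k}^{(j+1)/k}Q_x(t)\,dt$.
3. **Balance.** Partition $\mathbb R^d$ into sets $E_0,\dots,E_{k-1}$ with $\int_{E_l}r_j=\frac1k\int r_j$ for all $j,l$. On $E_l$, set $\nu_j=r_{(j+l)\bmod k}$.

The partition exists by Lyapunov's theorem, which says that an atomless finite-dimensional vector measure has convex range. For $k=1$ the construction returns the mixture of the priors.

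**Theorem 4.1 (Bounded $f$-divergences compress).** The $\nu_j$ are probability densities. For every divergence of the form (1) and every probability density $\rho$,
$$0\le F(\rho)-\frac1k\sum_j\mathcal D(\rho\|\nu_j)\le\int_0^\infty\min(1/k,s)\,\mathfrak m(ds).$$
The right side tends to zero as $k\to\infty$. It equals $1/k$ for total variation, and it is at most $(1+\log(1+k))/(2k)$ for Jensen–Shannon.

The proof is in Appendix B. The construction uses the prior densities, and we make no claim about its running time.

## 5 Table Lookup via Optimal Transport

On test measures supported on $N$ given points, one model carries about $N$ bits, up to factors polynomial in the dimension and the inverse accuracy (Lemma D.1). To rule out about $N$ models, we therefore need objectives that carry about $N^2$ bits. The next result provides them.

Let $r,D\ge1$ be integers with $M=rD\ge4$, and let $q>M$ be prime. Set
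$$H=\{0,\dots,\lceil q/M\rceil-1\}\subset\mathbb F_q,\qquad I=H^{M-2},\qquad \mathcal A=H^{M-1},$$
$$d=D+11,\qquad N=4M^2q^{M+3},\qquad \kappa=2^{-20}M^{-12}q^{-2r-13}. \tag{3}$$
The set $I$ indexes the priors, and $\mathcal A$ is the set of table addresses.

**Proposition 5.1 (Two-level lookup).** There are an $N$-point set $\Theta\subset\mathbb B$, an integer $\ell\le N$, and

- a measure $\rho_S\in\mathcal P(\Theta)$ for each map $S:I\to\mathcal A$,
- a measure $\mu_{i,B}\in\mathcal P(\mathbb B)$ for each $i\in I$ and each table $B:\mathcal A\to\{0,1\}$,

all uniform on $\ell$ points, such that for every $p\ge1$,
$$\mathsf W(\rho_S,\mu_{i,B})\ \begin{cases}=2^{p/2}&\text{if }B(S(i))=0,\\ \ge2^{p/2}+\kappa&\text{if }B(S(i))=1.\end{cases}$$

The test measure does not depend on $i$ or $B$, and the prior does not depend on $S$. Yet the transport problem finds the address $S(i)$ and reads $B$ there. In the regimes used below, $|I|$ and $|\mathcal A|$ are both $N$ to a power close to one.

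The proof is in Appendix C. We write the lookup as a short reversible program that works from every initial state. Its executions form disjoint paths, which have a perfect matching exactly when the answer is zero. Each instruction changes one digit, so the paths can be embedded using only eleven dimensions beyond those that store the state.

## 6 Guarantees for Wasserstein Interpolation

Throughout this section $\mathcal D=\mathsf W$, and $p\ge1$ and $\Lambda\ge1$ are fixed. Proofs are in Appendix D.

**Theorem 6.1 (Almost one critic per prior).** Fix $\delta\in(0,1)$, let $d$ be sufficiently large, and put $\varepsilon=d^{-90/\delta}$. There are integers $e^d\le n\le N\le e^{O_\delta(d\log d)}$, an $N$-point set $\Theta\subset\mathbb B$, and a finite family $\mathcal C$ of objectives, each with $n$ equally weighted priors. With $\mathcal T=\mathcal P(\Theta)$, the following hold.

1. Some $F\in\mathcal C$ has no $k$-surrogate with error at most $\varepsilon$ and $k<N^{1-\delta}$. In particular, it needs at least $n^{1-\delta}$ models.
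2. Every summary for $\mathcal C$ with error $\varepsilon$ has at least $N^{2-\delta}$ bits.
3. These bounds are nearly tight. At error $\varepsilon$, every objective has a convex surrogate with at most $N^{1+\delta}$ models. The class of all objectives has a summary with at most $N^{2+\delta}$ bits, and the class of one-prior objectives has one with at most $N^{1+\delta}$ bits.

The priors in $\mathcal C$ are uniform on $\ell\le N$ points. Parts 1 and 2 hold even if $\mathcal T$ contains only the uniform measures on $\ell$ points of $\Theta$.

Since $d\le\log n$, the lower bounds also hold at accuracy $(\log n)^{-90/\delta}$. At that accuracy, Theorem 4.1 needs only polylogarithmically many models for total variation and Jensen–Shannon.

For fixed dimension, take $\mathcal T=\mathcal P(\mathbb B)$. Let $k^*(\varepsilon)$ be the least $k$ such that every objective, with any number of priors, has a $k$-surrogate with error at most $\varepsilon$. Let $b^*(\varepsilon)$ be the least length of a summary with error $\varepsilon$ for all objectives.

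**Theorem 6.2 (Exponents in fixed dimension).** Fix $d\ge17$. For $p\ge2$ and all sufficiently small $\varepsilon$,
$$\varepsilon^{-(d/2-8)}\le k^*(\varepsilon)\le\varepsilon^{-(d/2+5)},\qquad \varepsilon^{-(d-12)}\le b^*(\varepsilon)\le\varepsilon^{-(d+7)}.$$
One-prior objectives have a summary with at most $\varepsilon^{-(d/2+3)}$ bits. For $1\le p<2$, the same lower bounds hold, and the upper bounds hold with $2d$ in place of $d$.

The upper bound on $k^*$ comes from sampling priors at random. So for $p\ge2$, designing new models improves its exponent by at most an absolute constant.

**Corollary 6.3 (Merging before the reward is known).** In the setting of Theorem 6.1, let $\eta=\varepsilon^3$.

1. Take the objective $F$ from part 1 and any convex surrogate with fewer than $N^{1-\delta}$ models. There is an $L$-Lipschitz reward for which no merge of the surrogate is $\eta$-optimal for $F$.
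2. Suppose a deterministic decoder produces an $\eta$-optimal law for every $L$-Lipschitz reward from an encoding of $F\in\mathcal C$. Then the encoding needs at least $N^{2-\delta}$ bits.

**Remark (One reward is much easier).** The bad reward in Corollary 6.3 may depend on the surrogate, and some such dependence is necessary. On a simplex with $J$ vertices, stochastic mirror descent with subgradients bounded by $G$ in sup norm has expected error $O(G\sqrt{\log J/t})$ after $t$ rounds and averaging (Nemirovski et al., 2009; see Dvinskikh, 2020, for barycenters). Apply this on an $\eta/(4L)$-net of $\mathbb B$, with one random prior and one exact critic per round. This version of RFM handles any fixed $L$-Lipschitz reward in $O_p(d\eta^{-2}\log(1/\eta))$ rounds. At the accuracy above, one task thus uses polynomially many critics, while a replacement valid for all tasks needs exponentially many models.

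**Remark (Variants).** The hard priors can be given smooth densities. Replace a sample $Y$ by $(1-\zeta)Y+\zeta U$, where $U$ is independent with a smooth density supported in $\mathbb B$. This changes every value of $\mathsf W$ by at most $2L\zeta$, which is negligible for small $\zeta$. Parts 1 and 2 of Theorem 6.1 also hold for $W_p$ without the $p$-th power, the form used by De Santi et al. (see Appendix D.3).

## 7 Related Work

**Exact aggregation.** The reduction for the union is an instance of the Bregman centroid identity (Banerjee et al., 2005). Reductions to one target, up to scale, also exist for $\alpha$-divergences (Amari, 2007; Tang et al., 2026). For $W_2^2$ on the line, averaging quantile functions gives such a reduction. Theorems 6.1 and 6.2 show that in high dimension even an approximate reduction to many targets can fail.

**Coresets for barycenters.** The closest earlier results concern distributions with $\ell$ atoms. Izzo et al. (2021) give weighted subcollections of size $\mathrm{poly}(\ell,d)/\varepsilon^2$ that preserve the objective to relative error $\varepsilon$. Braverman et al. (2022) obtain size $\widetilde O(d\ell/\varepsilon^2)$. Our upper bounds are standard sampling arguments of the same kind.

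In our hard instances all costs lie between two positive constants. A coreset therefore has bounded total weight and is a surrogate with error $O_p(\varepsilon)$. Theorem 6.1 shows that the linear dependence on $\ell$ cannot be improved to $\ell^{1-c}\,\mathrm{poly}(d/\varepsilon)$ for any $c>0$, even with new measures and signed weights of bounded total size. We know of no earlier lower bound that rules this out, and of no nearly quadratic bound for arbitrary summaries.

**Coresets for medians.** Replacing sorted batches by their means is the idea behind the one-dimensional coresets of Har-Peled and Kushal (2007). Theorem 4.1 applies it pointwise and adds a balancing step. Carmel and Krauthgamer (2026) obtain dimension-independent stable coresets for medians by uniform sampling.

**Codes and reversible computation.** Our program decodes Reed–Muller codes along lines while using registers with arbitrary initial contents. It is a two-level version of the procedure of Cook and Mertz (2024), which builds on Ben-Or and Cleve (1992). Encoding a computation in the parities of path lengths is familiar from streaming lower bounds (Verbin and Yu, 2011; Bury and Schwiegelshohn, 2015). Briët et al. (2017) relate locally decodable codes to failures of uniform approximation by sampling. What we add is the realization of the nested lookup as a Euclidean transport cost, and its use against arbitrary replacement models.

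## 8 Conclusion

In its approximate form, the single-critic conjecture holds for bounded $f$-divergences and fails for Wasserstein interpolation. In the worst case, interpolation needs almost as many models as it was given. Summarizing its objective can take nearly the square of the number of bits needed for one prior.

Three questions remain open here: compression at constant accuracy as the dimension grows, the fixed-dimension exponent for $p<2$, and the corresponding bounds for priors described by small networks.

## A Proof of Lemma 3.2

Let $\mathcal R$ be the convex set of $L$-Lipschitz rewards. Define $V(f)=\max_\rho\{\langle f,\rho\rangle-F(\rho)\}$, and define $V'$ from $F'$ in the same way. We claim that
$$F(\rho)=\max_{f\in\mathcal R}\{\langle f,\rho\rangle-V(f)\}.$$
Every term on the right is at most $F(\rho)$. Equality holds for $f=\sum_i\alpha_i\varphi_i$, where $\varphi_i$ is a critic for $(\rho,\mu_i)$ on $\mathbb B$, because (2) shows that $\rho$ is a merge for this reward. The same formula holds for $F'$. Hence $\operatorname{osc}(F-F')\le\operatorname{osc}_{\mathcal R}(V'-V)$.

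Take $f,f'\in\mathcal R$ and $J=\lceil\eta^{-1/2}\rceil$. Put $g=(f'-f)/J$ and $f_j=f+jg$. Let $\rho_j$ be $\eta$-optimal for both objectives under $f_j$. Then
$$V(f_{j+1})-V(f_j)\ge\langle g,\rho_j\rangle-\eta,\qquad V'(f_{j+1})-V'(f_j)\le\langle g,\rho_{j+1}\rangle+\eta.$$
Subtracting and summing over $j$ gives
$$(V'-V)(f')-(V'-V)(f)\le2J\eta+\langle g,\rho_J-\rho_0\rangle\le2J\eta+\frac{4L}J\le4(L+1)\sqrt\eta.\qquad\square$$

## B Proof of Theorem 4.1

Let $\bar\mu=\sum_i\alpha_i\mu_i$. Since $\frac1k\sum_jr_j=\bar\mu$, each $\nu_j$ has integral $\frac1k\sum_l\int r_l=1$. At every point, the values $\nu_j(x)$ are a permutation of the values $r_j(x)$.

Fix $s>0$ and $x$, and consider the concave function $\psi(v)=\min(\rho(x),sv)$. Set
$$g_s(x)=\frac1k\sum_j\psi(r_j(x))-\int_0^1\psi(Q_x(t))\,dt.$$
By Jensen's inequality, each slice contributes a nonnegative amount to $g_s(x)$. The contribution is zero unless $Q_x$ takes values strictly on both sides of $\rho(x)/s$ within that slice.

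Since $Q_x$ is monotone, at most one slice $j$ has this property. Its contribution is at most
$$\frac{\psi(r_j(x))}k\le\min\big(\rho(x)/k,\ s\bar\mu(x)\big).$$
Thus $0\le\int g_s\le\min(1/k,s)$. By (1), the difference in the theorem equals $\int(\int g_s)\,\mathfrak m(ds)$, which proves the bound.

The bound tends to zero by dominated convergence. For Jensen–Shannon it equals $\frac12\log(1+1/k)+\frac1{2k}\log(1+k)$. $\square$

## C Proof of Proposition 5.1

Put $m=M-2$. A *state* is a vector $(w,y)\in\mathbb F_q^{m+1}\times\mathbb F_q$ of $M$ digits, and $y$ is its *accumulator*. A *gate* is a bijection of states that changes at most one designated digit. A *test gate* may depend only on $S$. A *prior gate* may depend only on $(i,B)$.

**Step 1: A reversible program.** Interpolate each coordinate $S_j:H^m\to\mathbb F_q$ and the table $B:H^{m+1}\to\mathbb F_q$ by polynomials $\widehat S_j$ and $\widehat B$, of degree at most $|H|-1$ in each variable. Their total degrees are at most $(M-1)\lfloor(q-1)/M\rfloor\le q-2$.

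We have $\sum_{t\in\mathbb F_q}t^j=0$ for $0\le j\le q-2$. So every polynomial $P$ of total degree at most $q-2$ satisfies
$$P(u)=-\sum_{t\ne0}P(u+ta)\qquad\text{for all }u,a. \tag{4}$$

Define the subroutine $\mathrm{Add}_j^{\pm}$ as follows. Let $a$ denote the $m$ digits of $w$ other than $w_j$. For each $t\ne0$:

1. Apply $a\leftarrow i+ta$, using $m$ prior gates.
2. Apply $w_j\leftarrow w_j\mp\widehat S_j(a)$, using one test gate.
3. Undo the first instruction, using $m$ prior gates.

By (4), the subroutine adds $\pm S_j(i)$ to $w_j$ and restores all other digits, whatever the initial state.

The main program performs the following for each $t\ne0$:

1. For each $j$, multiply $w_j$ by $t$ with a prior gate, then run $\mathrm{Add}_j^+$.
2. Apply the prior gate $y\leftarrow y-\widehat B(w)$.
3. For each $j$, run $\mathrm{Add}_j^-$, then divide $w_j$ by $t$ with a prior gate.

If the initial register is $w^0$, the second instruction evaluates $\widehat B$ at $S(i)+tw^0$. By (4), the whole program acts as
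$$(w,y)\longmapsto(w,\ y+B(S(i))). \tag{5}$$

The program has at most $(q-1)[2(m+1)(2m+1)q+1]\le4M^2q^2$ gates. Insert identity gates to obtain exactly $T=8M^2q^2$ gates, with test gates at odd positions and prior gates at even positions. The designated digit $j(\tau)$ at position $\tau$ does not depend on $S$, $i$ or $B$.

**Step 2: Paths and matchings.** An *edge* is a triple $e=(\tau,s,s')$, where $1\le\tau\le T$ and the states $s,s'$ agree outside digit $j(\tau)$. There are exactly $N=(T/2)q^{M+1}$ edges at odd positions. Two edges are *consecutive* if they have the form $(\tau,s,s')$ and $(\tau+1,s',s'')$.

Call an edge *active* if the gate at position $\tau$ sends $s$ to $s'$. Since the gates are bijections, the active edges split into $q^M$ paths, one per initial state. Two active edges are consecutive exactly when they are neighbors on a path.

Delete the active edges at position $1$ whose input accumulator is zero. Also delete those at position $T$ whose output accumulator is zero. The remaining odd edges depend only on $S$, and the remaining even edges depend only on $(i,B)$. Both sets have size
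$$\ell=(T/2)q^M-q^{M-1}\le N.$$

Now apply (5).

- If $B(S(i))=0$, every path loses both end edges or neither. The remaining edges have a perfect matching into consecutive pairs.
- If $B(S(i))=1$, the $q^{M-1}$ paths that end with accumulator zero lose only their last edge. Each has one more odd edge than even edges. Any coupling of the uniform laws on the remaining odd and even edges therefore puts mass at least $q^{M-1}/\ell\ge2/(qT)$ on nonconsecutive pairs.

**Step 3: A cost of low rank.** Split the $M=rD$ digits into $D$ blocks. Read each block as the base-$q$ expansion of a number in $[0,1)$. This gives a map $z$ from states to $[0,1)^D$ under which distinct states are at distance at least $q^{-r}$. Let $a(\tau)$ be the block containing digit $j(\tau)$, and put $a(0)=1$.

For an edge $e=(\tau,s,s')$, define
$$u_e=z(s),\qquad \Delta_e=z(s')_{a(\tau)}-z(s)_{a(\tau)},\qquad v_e=z(s)_{a(\tau-1)},$$
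$$A_e=\Delta_e\big(2z(s)_{a(\tau)}+\Delta_e\big).$$
For any other edge $e'$, put $\Gamma(e,e')=A_e-2\Delta_ev_{e'}$. Then
$$\Gamma(e,e')=\Delta_e\big(z(s)_{a(\tau)}+z(s')_{a(\tau)}-2v_{e'}\big),$$
so $|\Gamma|\le2$, and likewise $|A_e|\le2$. If $e'$ is at position $\tau+1$, then $v_{e'}=(u_{e'})_{a(\tau)}$, and expanding the square gives
$$|u_e-u_{e'}|^2+\Gamma(e,e')=|z(s')-u_{e'}|^2. \tag{6}$$

Let $\xi_t=(-1)^{\lceil t/2\rceil}$. For $e$ at an odd position $\tau$ and $e'$ at an even position $\sigma$, define
$$c(e,e')=|u_e-u_{e'}|^2+(\sigma-\tau)^2-1+\frac{1+\xi_\tau\xi_\sigma}2\,\Gamma(e,e')+\frac{1-\xi_\tau\xi_\sigma}2\,\Gamma(e',e).$$
The product $\xi_\tau\xi_\sigma$ is $1$ when $\sigma=\tau+1$ and $-1$ when $\sigma=\tau-1$. In both cases, (6) shows that $c$ is the squared distance between the images under $z$ of the earlier edge's output and the later edge's input. If $|\sigma-\tau|\ge3$, then $c\ge8-2$. Therefore
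$$c(e,e')=0\ \text{ for consecutive pairs},\qquad c(e,e')\ge q^{-2r}\ \text{ otherwise}. \tag{7}$$

Expanding the definition gives
$$\begin{aligned}c(e,e')={}&\big(|u_e|^2+\tau^2-1+\tfrac12A_e\big)+\big(|u_{e'}|^2+\sigma^2+\tfrac12A_{e'}\big)-2\langle u_e,u_{e'}\rangle-2\tau\sigma\\&-\Delta_ev_{e'}-v_e\Delta_{e'}+\xi_\tau\xi_\sigma\big(\tfrac12A_e-\Delta_ev_{e'}-\tfrac12A_{e'}+v_e\Delta_{e'}\big).\end{aligned}$$
This is a sum of $D+9$ products of a function of $e$ and a function of $e'$. Each factor has absolute value at most $2T^2$. Since $D+9\le T$, we obtain
$$c(e,e')=\langle X_e,Y_{e'}\rangle,\qquad X_e,Y_{e'}\in\mathbb R^{D+9},\qquad |X_e|^2,\ |Y_{e'}|^2\le R^2:=4T^5.$$
Each vector records the position, $u$ and $\Delta$ of its edge, and so determines that edge.

**Step 4: The Euclidean embedding.** Define unit vectors in $\mathbb R^{D+11}$ by
$$x_e=\Big(\frac{X_e}R,\ \sqrt{1-\frac{|X_e|^2}{R^2}},\ 0\Big),\qquad x'_{e'}=\Big(-\frac{Y_{e'}}R,\ 0,\ \sqrt{1-\frac{|Y_{e'}|^2}{R^2}}\Big).$$
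Then $|x_e-x'_{e'}|^2=2+2c(e,e')/R^2$.

Let $\Theta$ consist of all the points $x_e$. Let $\rho_S$ be uniform on the images of the remaining active odd edges. Let $\mu_{i,B}$ be uniform on the images of the remaining active even edges.

By (7), consecutive pairs have cost $2^{p/2}$. With $t=q^{-2r}/R^2\le1$, every other pair has cost at least
$$2^{p/2}(1+t)^{p/2}\ge2^{p/2}\big(1+(\sqrt2-1)t\big)\ge2^{p/2}+t/2.$$
Step 2 now gives $\mathsf W=2^{p/2}$ when $B(S(i))=0$. When $B(S(i))=1$, it gives an excess of at least
$$\frac2{qT}\cdot\frac{q^{-2r}}{8T^5}=2^{-20}M^{-12}q^{-2r-13}=\kappa.\qquad\square$$

## D Proofs for Section 6

### D.1 The information in one model

Put $\gamma=d/2$ if $p\ge2$, and $\gamma=d$ otherwise.

**Lemma D.1.** Let $\Theta\subseteq\mathbb B$ be closed and $\eta\in(0,1/2)$. There is a finite set $\mathcal N\subset\mathcal P(\mathbb B)$ such that every $\nu\in\mathcal P(\mathbb B)$ has some $\nu'\in\mathcal N$ with
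$$\sup_{\rho\in\mathcal P(\Theta)}|\mathsf W(\rho,\nu)-\mathsf W(\rho,\nu')|\le\eta.$$
Its size satisfies:

- (a) $\log|\mathcal N|=O_p(Nd\,\eta^{-2}\log^2(1/\eta))$ if $|\Theta|=N$.
- (b) $\log|\mathcal N|=O_{p,d}(\eta^{-\gamma-2}\log(1/\eta))$ if $\Theta=\mathbb B$.

*Proof.* Suppose the functions $\varphi^c$ in (2) have a sup-norm cover of radius $\eta/8$ and size $e^E$, with $E\ge1$. These functions take values in $[-2^p,2^p]$, and we may assume the same of the cover.

Draw $J=O_p(E/\eta^2)$ independent points from $\nu$. By Hoeffding's inequality and a union bound, some outcome integrates every member of the cover to within $\eta/4$. It then integrates every $\varphi^c$ to within $\eta/2$. By (2), replacing $\nu$ with this empirical measure changes $\mathsf W(\rho,\nu)$ by at most $\eta/2$.

Round the points to a fixed $\eta/(2L)$-net of $\mathbb B$, of size at most $(1+4L/\eta)^d$. This costs at most another $\eta/2$. Hence $\log|\mathcal N|\le Jd\log(1+4L/\eta)$.

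For (a), the map $\varphi\mapsto\varphi^c$ is 1-Lipschitz in sup norm, so $E=O_p(N\log(1/\eta))$.

For (b), extend $\varphi^c$ to $[-1,1]^d$ by its defining formula. Uniformly bounded and uniformly Lipschitz functions on a cube have log-covering number $O(\eta^{-d})$ (Kolmogorov and Tikhomirov, 1959). If they are also convex, the bound is $O(\eta^{-d/2})$ (Bronshtein, 1976). For $p\ge2$, the cost has bounded Hessian on the cube, so $C_{p,d}|y|^2-\varphi^c(y)$ is convex. Thus $E=O_{p,d}(\eta^{-\gamma})$ in both cases. $\square$

### D.2 The information in an objective

Use the parameters (3), and write $n=|I|$ and $K=|\mathcal A|$. Then $K\ge8$ and $n\le K\le N$. Let $\mathcal T_0$ be the set of measures $\rho_S$.

**Lemma D.2.** There is a family $\mathcal C$ of at least $2^{nK/8}$ objectives, each with $n$ equally weighted priors of the form $\mu_{i,B}$, such that distinct members satisfy
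$$\operatorname{osc}_{\mathcal T_0}(F-F')\ge\kappa.$$
Moreover, let $\varepsilon\le\kappa/4$ and $\mathcal T\supseteq\mathcal T_0$. Every summary for $\mathcal C$ with error $\varepsilon$ has at least $nK/8$ bits. If every member has a $k$-surrogate with error at most $\varepsilon$, then
$$k\ge c_{p,\Lambda}\,\frac{nK\,\kappa^2}{Nd\,\log^2(1/\kappa)}. \tag{8}$$

*Proof.* Let $\mathcal B$ be the set of tables with exactly $\lfloor K/2\rfloor$ ones. Then $|\mathcal B|\ge2^K/(K+1)\ge2^{K/2}$.

Greedily choose tuples $(B_i)_{i\in I}\in\mathcal B^I$ that pairwise differ in at least $n/2$ entries. Each choice excludes at most $2^n|\mathcal B|^{n/2}$ tuples. We therefore obtain at least $2^{nK/4-n}\ge2^{nK/8}$ of them. To each tuple associate
$$F=\frac1n\sum_{i\in I}\mathsf W(\cdot,\mu_{i,B_i}).$$

Take two chosen tuples, with objectives $F$ and $F'$. Whenever $B_i\ne B_i'$, the two tables have equally many ones. So there is an address $S(i)$ with $B_i(S(i))=1$ and $B_i'(S(i))=0$. Define $S$ arbitrarily at the other indices, where the two priors coincide.

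Proposition 5.1 gives $F(\rho_S)-F'(\rho_S)\ge\kappa/2$. Exchanging the two tuples gives another test measure with difference at most $-\kappa/2$. This proves the separation.

Two objectives with the same summary differ by oscillation at most $2\varepsilon<\kappa$. Distinct members of $\mathcal C$ thus have distinct summaries, which proves the bound on bits.

For (8), we may assume $k\le n$, since its right side is at most $n$ when $c_{p,\Lambda}\le1$. Given a surrogate, replace each $\nu_j$ using Lemma D.1(a) with $\eta=\kappa/(20\Lambda)$. Then round each weight to a multiple of $\kappa/(20\cdot2^pk)$. Together these operations change the surrogate by at most $\kappa/10$ on $\mathcal P(\Theta)$.

The rounded surrogate has error at most $\kappa/4+\kappa/5<\kappa/2$ on $\mathcal T_0$. Distinct members of $\mathcal C$ therefore have distinct rounded surrogates. Each rounded surrogate is specified by
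$$O_{p,\Lambda}\big(k\,Nd\,\kappa^{-2}\log^2(1/\kappa)\big)$$
bits, which includes $O_{p,\Lambda}(\log(N/\kappa))$ bits per weight. This quantity must be at least $nK/8$, and (8) follows. $\square$

### D.3 Proof of Theorem 6.1

Put $\theta=\delta/5$, $r=1$ and $D=M=d-11$. By Bertrand's postulate, choose a prime $q\in[M^{1/\theta},2M^{1/\theta}]$. Then $|H|\ge q^{1-\theta}$ and $N\le q^{M+6}$. For large $d$,
$$K\ge n\ge q^{(1-\theta)(M-2)}\ge N^{1-2\theta},\qquad e^d\le n\le N\le e^{O_\delta(d\log d)},$$
$$\kappa\ge2^{-35}d^{-12-75/\delta}\ge4L\varepsilon.$$

Lemma D.2 gives at least $N^{2-4\theta}/8\ge N^{2-\delta}$ bits. It also gives
$$k\ge N^{1-4\theta}/\mathrm{poly}(d)\ge N^{1-\delta},$$
because $N^\theta\ge e^{\theta d}$. This proves parts 1 and 2, using only the test measures in $\mathcal T_0$.

For part 3, put $\eta=\varepsilon/8$. The value $\mathsf W(\rho,\nu)$ is $2^p$-Lipschitz in $\rho$ for total variation. The simplex $\mathcal P(\Theta)$ has an $\eta/2^p$-net of log-size $O_p(N\log(1/\eta))$.

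Sample $k=O_p(N\eta^{-2}\log(1/\eta))$ priors according to their weights. By Hoeffding's inequality, some outcome has average within $\eta$ of $F$ on the net, and hence within $3\eta$ on $\mathcal P(\Theta)$. Encoding each sampled prior by Lemma D.1(a) adds at most $\eta$. The resulting oscillation is at most $8\eta=\varepsilon$.

This uses $N\,\mathrm{poly}(d)$ models and $N^2\,\mathrm{poly}(d)$ bits. A single prior uses $N\,\mathrm{poly}(d)$ bits. Since $N\ge e^d$, part 3 follows. $\square$

For $W_p$ without the $p$-th power, Proposition 5.1 has gap at least $\kappa/L$. Applying Lemma D.1 with accuracy $\eta^p$ approximates $W_p$ to within $\eta$. These changes cost only factors polynomial in $d$, and $\varepsilon\le\kappa/(4L)$. So the same proof gives parts 1 and 2 for $W_p$.

### D.4 Proof of Theorem 6.2

**Lower bounds.** Put $D=d-11$, and fix an integer $r$ to be chosen below. For small $\varepsilon$, let $q$ be the largest prime for which $\kappa\ge4\varepsilon$. Bertrand's postulate gives $q\asymp\varepsilon^{-1/(2r+13)}$, with constants depending on $r$ and $d$. We also have
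$$n\asymp q^{rD-2},\qquad K\asymp q^{rD-1},\qquad N\asymp q^{rD+3}.$$
Lemma D.2 yields
$$b^*(\varepsilon)\gtrsim q^{2rD-3},\qquad k^*(\varepsilon)\gtrsim\frac{q^{rD-4r-32}}{\log^2q}.$$
As $r\to\infty$, the corresponding exponents of $1/\varepsilon$ tend to $D=d-11$ and $(D-4)/2=d/2-15/2$. Choose $r$ so that they strictly exceed $d-12$ and $d/2-8$. The stated bounds then hold for all sufficiently small $\varepsilon$.

**Upper bounds.** Put $\eta=\varepsilon/8$. Since $\mathsf W$ is symmetric, the set $\mathcal N$ from Lemma D.1(b) also approximates every test measure, uniformly over priors.

Repeat the sampling argument of Appendix D.3 with $\mathcal N$ as the net. It uses $O(\eta^{-\gamma-4}\log(1/\eta))$ priors, each encoded in $O(\eta^{-\gamma-2}\log(1/\eta))$ bits. For small $\varepsilon$, this gives
$$k^*(\varepsilon)\le\varepsilon^{-(\gamma+5)},\qquad b^*(\varepsilon)\le\varepsilon^{-(2\gamma+7)},$$
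and at most $\varepsilon^{-(\gamma+3)}$ bits for one prior. $\square$

### D.5 Proof of Corollary 6.3

For large $d$ we have $4(L+1)\sqrt\eta\le\varepsilon$.

Suppose that for every $L$-Lipschitz reward, some merge of a convex surrogate is $\eta$-optimal for $F$. A convex surrogate is itself an objective, so Lemma 3.2 bounds its error by $\varepsilon$. Theorem 6.1 then forces it to have at least $N^{1-\delta}$ models. This proves part 1.

If two members of $\mathcal C$ have the same encoding, the decoder supplies a common $\eta$-optimal law for every $L$-Lipschitz reward. Lemma 3.2 bounds the oscillation of their difference by $\varepsilon<\kappa$, so they coincide by Lemma D.2. The encoding is therefore injective on $\mathcal C$ and needs at least $nK/8\ge N^{2-\delta}$ bits. $\square$
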